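# Sharp bounds on complexity of optimization under the truncated r-fold integrated Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average number of adaptive evaluations needed to minimize a function on the unit interval with average error $\epsilon$. The probability model is the $r$-fold integrated Wiener measure, with boundary values that force an interior minimum, conditioned on a Hölder ball of order $0<\gamma<r+1/2$. We determine the order of the complexity as $\epsilon\to0$, uniformly over all sufficiently large radii. For $r\ge2$ and a fixed radius, it is $\log(1/\epsilon)^{(2-\gamma)/(4r+2-4\gamma)}$ if $\gamma<2$ and $\log\log(1/\epsilon)$ if $\gamma\ge2$, against $\log(1/\epsilon)^{1/(2r+1)}$ on the whole space. For $r=1$ it is $\log(1/\epsilon)^{4/3}$ with or without conditioning. For $\gamma>2$ and a fixed radius, we find the complexity up to an additive constant when all derivatives at a point count as one evaluation.

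*Keywords:* Optimization; Average-case complexity; Truncated Gaussian measures

## 1. Introduction

How many evaluations of a smooth function on $[0,1]$ are needed to find a point where it is within $\epsilon$ of its global minimum? In the worst case the question requires a bounded class, and for a ball in $C^r([0,1])$ the answer is of order $\epsilon^{-1/r}$; see [10]. The average case has been studied on an unbounded class, under the $r$-fold integrated Wiener measure. There Wasilkowski [10] gave an upper bound polynomial in $1/\epsilon$. Writing $L=\log(1/\epsilon)$, Calvin [3] gave lower bounds of order

$$L^{1/3}\quad(r=1),\qquad L^{1/((2r-3)(2r+1))}\quad(r\ge2),\tag{1.1}$$

and conjectured that some power of $L$ suffices.

To compare the two settings on the same class, one conditions the measure on the ball. For linear problems this changes little: Woźniakowski [11] showed that the average complexities on a large ball and on the whole space are closely related. One might expect the same for optimization, especially since the proof of (1.1) is carried out on a ball of probability at least $1/2$.

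We show that this expectation is correct for $r=1$ and fails for every $r\ge2$. We use the boundary conditions of [3] and a Hölder ball of order $0<\gamma<r+1/2$. For a sufficiently large fixed radius, the complexity has the following exact orders.

| | Ball, $\gamma<2$ | Ball, $\gamma\ge2$ | Whole space |
|---|---|---|---|
| $r=1$ | $L^{4/3}$ | does not occur | $L^{4/3}$ |
| $r\ge2$ | $L^{(2-\gamma)/(4r+2-4\gamma)}$ | $\log L$ | $L^{1/(2r+1)}$ |

For $r\ge2$, a bound on the first derivative thus gives the exponent $1/(4r-2)$, and every exponent in $(0,1/(2r+1))$ occurs for some $\gamma$. A bound on the second derivative reduces the complexity to $\log\log(1/\epsilon)$, the order found for zero-finding by Novak, Ritter and Woźniakowski [8]. Our estimates are uniform in the radius. They show that, for $r\ge 2$, the radius must grow like $L^{\gamma/(2r+1)}$ before the whole-space order is reached.

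These results settle how far (1.1) can be improved. On the whole space it is sharp for $r=2$, its exponent can be raised for every other $r$, and the conjecture holds. (The exponent $1/(2r+1)$ is mentioned in the acknowledgment of [3], but is not proved there for $r\ge3$.) On a ball of $C^r$ with $r\ge2$, no positive power of $L$ is a lower bound. It follows that an intermediate inequality in [3] is false for $r\geq2$, although the theorem of that paper is true; see Remark 4.3.

Several ingredients have precedents. Elimination of regions by Gaussian confidence bounds was analyzed by de Freitas, Smola and Zoghi [4], who obtained nearly exponential convergence with high probability for smooth processes. For Brownian motion, Grill, Valko and Munos [5] obtained error $\epsilon$ with probability $1-\epsilon$ from $O(L^2)$ expected evaluations by counting near-optimal grid points. Our upper bound for $r=1$ follows their plan, with a different counting argument. The cost of certifying the minimum of a given Lipschitz function is studied in [1,6], and Lemma 3.1 is an average-case form of the hidden perturbation argument in [1]. Lemma 3.2 and Section 5 are counterparts of the lower bound and the safeguarded local method of [8]. None of these papers treats a truncated measure. The new exponents come from the need for a hidden perturbation both to be likely enough and to stay inside the ball.

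## 2. Problem formulation

Fix an integer $r\ge1$ and boundary values $\mathbf a,\mathbf b\in\mathbb R^{r+1}$ with $a_1<0<b_1$. Put $H=r+1/2$ and

$$F=\{f\in C^r([0,1]): f^{(i)}(0)=a_i,\ f^{(i)}(1)=b_i,\ 0\le i\le r\}.$$

For $f\in F$, let $f^*$ be the minimum and $t^*\in(0,1)$ the first minimizer. Let $W_r$ be the $r$-fold integral of a Brownian motion $W$, and let $Q$ be the polynomial of degree at most $2r+1$ for which $W_r+Q\in F$. As in [3,8], $P_r$ is the law of $W_r+Q$. The symbol $E$ denotes expectation without truncation.

For $0<\gamma<H$ and $k=\lceil\gamma\rceil-1$, define

$$\|f\|_\gamma=\max\Big\{\|f\|_\infty,\dots,\|f^{(k)}\|_\infty,\ \sup_{s\ne t}\frac{|f^{(k)}(s)-f^{(k)}(t)|}{|s-t|^{\gamma-k}}\Big\}.$$

This is finite almost surely, and for $\gamma=r$ it is the norm used in [3]. Set

$$F_\beta=\{f\in F:\|f\|_\gamma\le\beta\},\qquad P_{r,\beta}=P_r(\,\cdot\mid F_\beta),$$

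with $F_\infty=F$. Fix any finite $\beta_0\ge1$ such that $P_r(\|f\|_\gamma<\beta_0)>0$.

An algorithm sequentially evaluates numbers $f^{(j_i)}(t_i)$ with $0\le j_i\le r$, stops after $n(f)$ evaluations, and returns a point $A(f)\in[0,1]$. Each choice, including the decision to stop, is a Borel function of the preceding observations. The algorithm may depend on $\epsilon$ and on the parameters of the measure. Its error at $f$ is $\Delta(f)=f(A(f))-f^*$. Define

$$\operatorname{comp}(\epsilon,\beta)=\inf\Big\{\int n\,dP_{r,\beta}:\ \int\Delta\,dP_{r,\beta}\le\epsilon\Big\}.$$

Define $\operatorname{comp}^{\rm Her}$ in the same way when each evaluation returns the Hermite information $f[t]=(f(t),\dots,f^{(r)}(t))$ at unit cost. Clearly $\operatorname{comp}^{\rm Her}\le\operatorname{comp}$.

Unless stated otherwise, positive constants $c,C$, the constants in $\asymp$, and the meaning of "small $\epsilon$" depend only on $r,\gamma,\mathbf a,\mathbf b,\beta_0$. In particular, they do not depend on $\beta$.

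For $r\ge2$, put $G(L,\beta)=L^{1/(2r+1)}$ if $\beta\ge L^{\gamma/(2r+1)}$. For smaller $\beta$, put

$$G(L,\beta)=\begin{cases}\big(\beta^{2r-3}L^{2-\gamma}\big)^{1/(4r+2-4\gamma)}&\text{if }\gamma<2,\\[2pt] \sqrt\beta\,\big(1+\log(L^{2/(2r+1)}/\beta)\big)&\text{if }\gamma=2,\\[2pt] \beta^{1/\gamma}&\text{if }\gamma>2.\end{cases}$$

**Theorem 2.1.** *Let $0<\gamma<r+1/2$. For all small $\epsilon$ and all $\beta\in[\beta_0,\infty]$,*

$$\operatorname{comp}(\epsilon,\beta)\asymp\operatorname{comp}^{\rm Her}(\epsilon,\beta)\asymp\begin{cases}L^{4/3}&\text{if }r=1,\\ \log L+G(L,\beta)&\text{if }r\ge2.\end{cases}$$

*The upper bounds are attained using function values only.*

**Theorem 2.2.** *Let $2<\gamma<r+1/2$ and fix a finite $\beta\ge\beta_0$. As $\epsilon\to0$,*

$$\operatorname{comp}^{\rm Her}(\epsilon,\beta)=\frac{\log\log(1/\epsilon)}{\log(r-1/2)}+O(1),$$

*where the bounded term may depend on $\beta$. The upper bound is attained by an algorithm with $\Delta(f)\le\epsilon$ for every $f\in F_\beta$.*

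Theorem 2.2 does not extend to $\gamma=2$, because Theorem 2.1 then makes the coefficient of $\log L$ grow like $\sqrt\beta$.

The proofs occupy Sections 3–5. We first record three standard facts about Gaussian measures; see [2], and [8,9] for the third.

**(G1)** The Cameron–Martin space $\mathcal H$ of $P_r$ consists of the Sobolev functions $g\in W_2^{r+1}([0,1])$ with $g[0]=g[1]=0$, normed by $|g|_{\mathcal H}=\|g^{(r+1)}\|_{L_2}$. For nonzero $g\in\mathcal H$ we can write $f=\tilde f+\xi g$, where $\xi\sim N(0,|g|_{\mathcal H}^{-2})$ is independent of $\tilde f$. Shifting $\xi$ and applying the Cauchy–Schwarz inequality gives, for Borel sets $U$,

$$P_r(U+g)\le P_r(U)^{1/2}\exp(|g|_{\mathcal H}^2/2).\tag{2.1}$$

**(G2)** Write $\operatorname{osc}(g,I)=\max_I g-\min_I g$. For every interval $I\subset[0,1]$ and $\lambda>0$,

$$P_r\big(\operatorname{osc}(f^{(r)},I)>\lambda|I|^{1/2}\big)\le Ce^{-c\lambda^2}.$$

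By the theorems of Lévy and Fernique, the variables $\|f^{(i)}\|_\infty$, $i\le r$, and

$$V=\sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{\big(|s-t|(1+\log(1/|s-t|))\big)^{1/2}}$$

have finite moments of all orders.

**(G3)** Under $P_r$, given $f[t_1],\dots,f[t_k]$ at adaptively chosen points, $f$ is Gaussian with Cameron–Martin space $\{g\in\mathcal H:g[t_1]=\dots=g[t_k]=0\}$.

A *mesh* is a number $h=2^{-k}$ with $k\ge0$ an integer. A *cell* of length $h$ is an interval $[ih,(i+1)h]\subset[0,1]$ with $i$ an integer. Both bounds are governed by

$$\omega(h)=\min\{\beta h^\gamma,\ \sqrt L\,h^H\}.$$

Up to constants, the first term is the depth of a dip of width $h$ that the ball permits. The second is the depth of a dip whose probability is a power of $\epsilon$. The solution of $\omega(h)=1$ is $h_*=\max\{\beta^{-1/\gamma},L^{-1/(2H)}\}\le1$.

**Lemma 2.3.** *Let $r\ge2$, and let $\Sigma$ be the sum of $\sqrt{\omega(h)}/h$ over all meshes $h\le h_*$. Then $\Sigma\asymp G(L,\beta)$ and $1/h_*\le C\Sigma$. The meshes $h<L^{-2}$ contribute at most $C$.*

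**Proof.** The largest mesh $h\le h_*$ has $\omega(h)\ge2^{-H}$, so $1/h_*\le C\Sigma$. Since $H\ge5/2$, each term is at most $L^{1/4}h^{1/4}$, which proves the last assertion.

If $\beta\ge L^{\gamma/(2H)}$, the terms are $L^{1/4}h^{H/2-1}$. They form a geometric series with sum of order $1/h_*=L^{1/(2H)}$.

Otherwise the two expressions in $\omega$ cross at

$$h_c=(\beta/\sqrt L)^{1/(H-\gamma)}<h_*=\beta^{-1/\gamma}.$$

The terms with $h\le h_c$ have sum of order $\sqrt\beta\,h_c^{\gamma/2-1}$, and the other terms equal $\sqrt\beta\,h^{\gamma/2-1}$. Hence $\Sigma$ is of order

$$\sqrt\beta\,h_c^{\gamma/2-1},\qquad \sqrt\beta\,(1+\log(h_*/h_c)),\qquad \sqrt\beta\,h_*^{\gamma/2-1}$$

for $\gamma<2$, $\gamma=2$ and $\gamma>2$, respectively. Substituting $h_c$ and $h_*$ gives the result. □

## 3. Proof of Theorem 2.1: lower bounds

In this section we fix an algorithm with Hermite information, finite average cost, and average error at most $\epsilon$ under $P_{r,\beta}$. Choose $0<\beta_1<\beta_0$ with $p=P_r(F_{\beta_1})>0$. Then $P_{r,\beta}\le P_r/p$, and $P_{r,\beta}\ge P_r$ on subsets of $F_\beta$.

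Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$ with $\psi(1/2)=1$. For a cell $I=[u,u+h]$, put

$$g_I(t)=\theta\,\omega(h)\,\psi((t-u)/h).$$

By scaling, $\|g_I\|_\gamma\le C\theta\omega(h)h^{-\gamma}$ and $|g_I|_{\mathcal H}\le C\theta\omega(h)h^{-H}$. We can therefore fix a constant $\theta\in(0,1]$ such that, for every cell,

$$\|g_I\|_\gamma\le(1-\beta_1/\beta_0)\beta,\qquad |g_I|_{\mathcal H}^2\le L/4.\tag{3.1}$$

In particular, $f-g_I\in F_\beta$ whenever $f\in F_{\beta_1}$.

Call a cell with length $h$ and midpoint $s$ *critical* for $f$ if

$$h\ge\epsilon^{1/(16H)}\qquad\text{and}\qquad f(s)-f^*\le\theta\omega(h)/2.$$

Let $\chi(f)$ be the largest number of critical cells with disjoint interiors.

**Lemma 3.1.** *For small $\epsilon$,*

$$P_r\big(f\in F_{\beta_1},\ n(f)+1<\chi(f)\big)\le2\epsilon^{1/16}.$$

**Proof.** Let $U$ be the set of functions in $F_\beta$ on which the algorithm stops with error at least $\sqrt\epsilon$. Markov's inequality gives $P_r(U)\le P_{r,\beta}(U)\le\sqrt\epsilon$.

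Suppose that $f\in F_{\beta_1}$ and $n(f)+1<\chi(f)$. Then the interior of some critical cell $I$ contains neither an evaluation point nor $A(f)$. The algorithm runs identically on $f$ and $f-g_I$. Comparing the values of $f-g_I$ at $A(f)$ and at the midpoint of $I$ gives

$$\Delta(f-g_I)\ge\theta\omega(h)/2\ge\theta h^H/2\ge\theta\epsilon^{1/16}/2\ge\sqrt\epsilon.$$

Thus $f\in U+g_I$. By (2.1) and (3.1), $P_r(U+g_I)\le\epsilon^{1/4}e^{L/8}=\epsilon^{1/8}$. There are at most $2\epsilon^{-1/16}$ cells of admissible length, and a union bound completes the proof. □

Consequently, for small $\epsilon$ and any number $x$,

$$P_r(\chi\ge x)\ge1-p/2\quad\Longrightarrow\quad\int n\,dP_{r,\beta}\ge\frac p4(x-1).\tag{3.2}$$

The next lemma limits the speed of local convergence.

**Lemma 3.2.** *Let $r\ge2$ and $q=r-1/2$. For small $\epsilon$,*

$$\int n\,dP_{r,\beta}\ge\frac{\log L}{\log q}-C.$$

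**Proof.** Run the algorithm under $P_r$. Let $t_1,t_2,\dots$ be its evaluation points, followed, if it stops, by its output repeated forever. Let $D_k$ be the minimum of $|f'|$ on $\{0,1,t_1,\dots,t_k\}$, and let $d_k$ be the distance from $t_{k+1}$ to this set. Put $M=\|f''\|_\infty$.

If $d_k>0$, scaling a fixed smooth function gives a $g$ supported at distance less than $d_k$ from $t_{k+1}$, with $g'(t_{k+1})=1$ and $|g|_{\mathcal H}\le Cd_k^{-q}$. By (G3), given the first $k$ observations, $f'(t_{k+1})$ is therefore normal with standard deviation at least $cd_k^q$.

Take $y\ge1$ with $e^{-y}\le D_0=\min\{|a_1|,b_1\}$, and define

$$y_0=y,\qquad y_{k+1}=q(y_k+y)+y+k.$$

Since $q\ge3/2$, we have $y_k\le Cyq^k$. Suppose that $M\le e^y$, $D_k\ge e^{-y_k}$ and $D_{k+1}<e^{-y_{k+1}}$. As $e^{-y_{k+1}}\le e^{-y_k}/2$, the mean value theorem gives

$$d_k\ge\tfrac12e^{-y_k-y},\qquad |f'(t_{k+1})|<e^{-y_{k+1}}.$$

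By conditioning on the first $k$ observations, the displayed event has probability at most $Ce^{q(y_k+y)-y_{k+1}}=Ce^{-y-k}$. Sum over $k$ and use $P_r(M>e^y)\le Ce^{-y}$. This shows that

$$Y=\sup_k q^{-k}\log^+(1/D_k)$$

satisfies $P_r(Y>Cy)\le Ce^{-y}$. Hence $EY\le C$, independently of the algorithm.

For $x\in[0,1]$, the boundary conditions give $-M(1-x)<f'(x)<Mx$. So $x-f'(x)/M\in[0,1]$, and Taylor's formula for the value at this point yields

$$f'(x)^2\le2M(f(x)-f^*).$$

Take $x=A(f)=t_{n+1}$. If $\Delta\le\sqrt\epsilon$, then

$$L/2\le\log^+(2M)+2Yq^{n+1}\le Zq^n,\qquad Z=1+\log^+(2M)+2qY.$$

Thus $n\log q\ge\mathbf 1\{\Delta\le\sqrt\epsilon\}\log(L/2)-\log Z$. Under $P_{r,\beta}$ the indicator has mean at least $1-\sqrt\epsilon$, and $\log Z$ has mean at most $EZ/p\le C$. □

It remains to count critical cells. We describe the count for $t^*\le1/2$. If $t^*>1/2$, the intervals below are reflected about $t^*$.

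*The case $r\ge2$.* Choose $K\ge1$ with $P_r(\|f''\|_\infty>K)\le p/2$, and suppose that $\|f''\|_\infty\le K$. Then $f(t)-f^*\le K(t-t^*)^2/2$. Put

$$\rho(h)=\tfrac12\sqrt{\theta\omega(h)/K}.$$

For a mesh $h\in[L^{-2},h_*]$ we have $\rho(h)\le1/2$. For small $\epsilon$, every cell of length $h$ contained in $[t^*+\rho(h/2),t^*+\rho(h)]$ is critical. Since $\rho(h/2)\le2^{-\gamma/2}\rho(h)$, there are at least $c\sqrt{\omega(h)}/h-2$ such cells.

The intervals for different meshes have disjoint interiors, and there are $O(\log L)$ of them. Lemma 2.3 therefore gives $\chi(f)\ge c\Sigma-C\log L$. By (3.2), the average cost is at least $cG(L,\beta)-C\log L$. By Lemma 3.2 it is also at least $c\log L$. A convex combination of these two bounds gives $c(\log L+G(L,\beta))$.

*The case $r=1$.* Put $m=\lfloor L/100\rfloor$ and

$$X_k(t)=2^{k/2}\operatorname{osc}\big(f',[t-2^{-k},t+2^{-k}]\cap[0,1]\big).$$

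We claim that, for some constant $K$, with $P_r$-probability tending to one,

$$\sum_{k=1}^mX_k(t)\le Km\qquad\text{for all }t\in2^{-m}\mathbb Z\cap[0,1].\tag{3.3}$$

Recall that $f'=W+Q'$. The polynomial contributes at most $C\|Q''\|_\infty$ to the sum. Extend $W$ to a two-sided Brownian motion and fix $t$. Let $Y_j$ be $2^{j/2}$ times the sum of the oscillations of $W$ on the two components of $\{s:2^{-j-1}\le|s-t|\le2^{-j}\}$. The $Y_j$ are independent and identically distributed, with $Ee^{Y_1}<\infty$. The contribution of $W$ is at most

$$\sum_{k=1}^m\sum_{j\ge k}2^{(k-j)/2}Y_j=\sum_jw_jY_j,\qquad 0\le w_j\le4,\quad\sum_jw_j\le4m.$$

Independence and Jensen's inequality give $E\exp(\frac14\sum_jw_jY_j)\le(Ee^{Y_1})^m$. For large $K$, this contribution thus exceeds $Km/2$ with probability at most $4^{-m}$. A union bound over the $2^m+1$ points proves the claim.

Assume (3.3), and let $t$ be a grid point nearest to $t^*$. At least $m/4$ indices $k\in[m/2,m]$ satisfy $X_k(t)\le4K$. Since $f'(t^*)=0$, for each of them

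$$f(s)-f^*\le2K2^{-3k/2}\qquad\text{if }|s-t^*|\le2^{-k-1}.$$

Let $h$ be the smallest mesh with $\theta\sqrt L\,h^{3/2}\ge4K2^{-3k/2}$, so that $h\asymp2^{-k}L^{-1/3}$. For small $\epsilon$ we have $h\ge\epsilon^{1/24}$ and $\sqrt L\,h^{3/2-\gamma}\le1$. The latter implies $\omega(h)=\sqrt L\,h^{3/2}$.

Hence every cell of length $h$ in $[t^*+2^{-k-2},t^*+2^{-k-1}]$ is critical, and there are at least $cL^{1/3}$ of them. Summing over $k$ gives $\chi(f)\ge cL^{4/3}$. Now (3.2) proves the lower bound.

## 4. Proof of Theorem 2.1: upper bounds

We need two estimates on the set of near-optimal points. Both vary the path along one Cameron–Martin direction, a device familiar from proofs that a Gaussian process has a unique minimizer [7].

Let $\kappa=\kappa(f)$ be the largest number in $[0,1]$ such that $f(t)-f^*\ge\kappa(t-t^*)^2$ for all $t\in[0,1]$.

**Lemma 4.1.** *If $r\ge2$, then $P_r(\kappa<u)\le Cu^{3/4}$ for all $u>0$. In particular, $E\kappa^{-1/2}<\infty$.*

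**Proof.** We may assume that $u$ is small. Put $\tau=u^{1/(4H)}$ and $v=4u$. By (G2), outside an event of probability at most $Cu$ we have $2\tau\|f''\|_\infty<\min\{|a_1|,b_1\}$. Then $f$ is strictly decreasing on $[0,2\tau]$ and strictly increasing on $[1-2\tau,1]$. If also $\kappa<u$, then

$$f(t)-f^*<v(t-t^*)^2\quad\text{for some }t\in[\tau,1-\tau].\tag{4.1}$$

Indeed, projecting a point onto $[\tau,1-\tau]$ does not increase $f$ and retains at least half of its distance to $t^*$.

Using a smooth cutoff, choose $g\in\mathcal H$ with $g(t)=t$ on $[\tau,1-\tau]$ and $|g|_{\mathcal H}\le C\tau^{-H}=Cu^{-1/4}$. Write $f=\tilde f+\xi g$ as in (G1), and fix $\tilde f$. Let $s(z)$ be the first minimizer of $f_z=\tilde f+zg$ on $[\tau,1-\tau]$. The function $s$ is nonincreasing and has total variation at most one.

Call $z$ *bad* if $f_z(t)-f_z(s(z))<vd^2$ for some $t\in[\tau,1-\tau]$, where $d=|t-s(z)|$. Suppose that $t>s(z)$, and put $z'=z-2vd$. Then

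$$f_{z'}(t)-f_{z'}(s(z))<-vd^2,$$

whereas $f_{z'}(t')-f_{z'}(s(z))\ge-vd^2$ for $\tau\le t'\le s(z)+d/2$. Therefore $s(z')>s(z)+d/2$. The case $t<s(z)$ is symmetric.

Every bad $z$ thus belongs to a closed interval $B$, with $0<|B|\le2v$, over which $s$ decreases by at least $|B|/(4v)$. Any disjoint family of these intervals has total length at most $4v$. By Vitali's covering lemma, the bad set has measure at most $20v$. The density of $\xi$ is at most $Cu^{-1/4}$, so $\xi$ is bad with probability at most $Cu^{3/4}$. Outside the exceptional event, $s(\xi)=t^*$ and (4.1) says that $\xi$ is bad. □

**Lemma 4.2.** *Let $r=1$, let $h$ be a mesh, and let $\phi(\eta)$ be the expected number of points $t\in h\mathbb Z\cap[0,1]$ with $f(t)\le f^*+\eta$. Then $\phi(\eta)\le C\eta^{2/3}/h$ for $\eta\ge h^{3/2}$.*

**Proof.** The number $\Psi=\sup_{\eta\ge h^{3/2}}h\phi(\eta)\eta^{-2/3}$ is finite. Fix $\eta\ge h^{3/2}$ and put $w=\eta^{2/3}$. Let $B_t(\eta)=\{f:f(t)\le f^*+\eta\}$ and $p_t(\eta)=P_r(B_t(\eta))$.

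For $t\in[w,1-w]$, apply (G1) with $g(s)=\eta\psi(1/2+(s-t)/w)$. Here $|g|_{\mathcal H}=\|\psi''\|_{L_2}$, so the density $\varphi$ of $\xi$ does not depend on $t$, $\eta$ or $h$.

If $f\in B_t(\eta)$, all minimizers of $f-2g$ lie within $w$ of $t$. For $|z|\le\lambda$ we have $\varphi(z)\le C_\lambda\varphi(z-2)$, and so

$$P_r(B_t(\eta),\ |\xi|\le\lambda)\le C_\lambda P_r(|t^*-t|\le w).$$

If $\tilde f+zg\in B_t(\eta)$ and $|z'|\le1$, then $\tilde f+z'g\in B_t((|z|+2)\eta)$, because $0\le g\le\eta$. By independence,

$$P_r\big(\tilde f+zg\in B_t(\eta)\big)\,P_r(|\xi|\le1)\le p_t((|z|+2)\eta).$$

Together these estimates give

$$p_t(\eta)\le C_\lambda P_r(|t^*-t|\le w)+C\int_{|z|>\lambda}p_t((|z|+2)\eta)\varphi(z)\,dz.$$

Sum over the grid points. At most $4w/h$ of them lie outside $[w,1-w]$, and at most $3w/h$ lie within $w$ of $t^*$. Taking the supremum over $\eta$, we obtain

$$\Psi\le4+3C_\lambda+C\Psi\int_{|z|>\lambda}(|z|+2)^{2/3}\varphi(z)\,dz.$$

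For a sufficiently large constant $\lambda$, the last term is at most $\Psi/2$. Hence $\Psi\le C$. □

*The elimination scheme.* Let meshes $1=h_0>h_1>\cdots$ and positive tolerances $\eta_0\ge\eta_1\ge\cdots$ be given. Start with $S_0=[0,1]$.

At stage $j$, use every cell $I$ of length $h_j$ that meets $S_j$. Evaluate $f$ at $r+1$ equally spaced points of $I$, including its endpoints, and form the interpolating polynomial $p_I$ of degree at most $r$. Let $m_j$ be the smallest value of these polynomials on their cells, and let $x_j$ be the first point where it is attained. Put

$$S_{j+1}=\bigcup_I\{t\in I:p_I(t)\le m_j+4\eta_j\}.$$

Call $f$ *regular* if $|f-p_I|\le\eta_j$ on every cell $I$ used at stage $j$, for all stages performed. For regular $f$,

$$\{f\le f^*+2\eta_j\}\subset S_{j+1}\subset\{f\le f^*+6\eta_j\},\qquad f(x_j)\le f^*+2\eta_j.\tag{4.2}$$

To see this, assume inductively that $\{f\le f^*+2\eta_j\}\subset S_j$. Then $t^*\in S_j$, so $|m_j-f^*|\le\eta_j$. All three assertions follow from this and the definition of $S_{j+1}$, and the first one continues the induction.

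Subtracting a Taylor polynomial and using the boundedness of the interpolation operator gives

$$\max_I|f-p_I|\le C\min\{\|f\|_\gamma|I|^\gamma,\ |I|^r\operatorname{osc}(f^{(r)},I)\}.\tag{4.3}$$

Let $\Omega$ be the event that $\operatorname{osc}(f^{(r)},I)\le\lambda\sqrt{L|I|}$ for all cells of length at least $\epsilon$. There are at most $2/\epsilon$ such cells. By (G2) we can fix a constant $\lambda$ so that $P_r(\Omega^c)\le C\epsilon^4$.

With a large constant $C_0\geq 1$, choose the parameters as follows.

- For $r=1$, let $h_j=2^{-j}$ and $\eta_j=C_0\sqrt L\,h_j^{3/2}$.
- For $r\ge2$, let $\eta_j=C_0\omega(h_j)$, and let $h_{j+1}$ be the largest mesh not exceeding $\min\{h_j/2,\sqrt{\omega(h_j)}\}$.

Return $x_J$, where $J$ is the first index with $\eta_J\le\epsilon/4$. From $\eta_{J-1}>\epsilon/4$ we get $h_{J-1}\ge c(\epsilon/\sqrt L)^{2/3}$ and, for $r\ge2$, $\sqrt{\omega(h_{J-1})}\ge c\sqrt\epsilon$. Thus $h_J\ge\epsilon$ for small $\epsilon$.

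By (4.3), every $f\in F_\beta\cap\Omega$ is regular, and by (4.2) its error is at most $\epsilon/2$. For all $f$ we have $\Delta\le2\|f\|_\infty$ and $n\le C/\epsilon$. Since $P_{r,\beta}\le P_r/p$, the set $\Omega^c$ contributes at most $C\epsilon^2$ to the average error, by the Cauchy–Schwarz inequality, and at most $C\epsilon^3$ to the average cost. The average error is therefore at most $\epsilon$. It remains to bound the cost for regular $f$.

*The case $r\ge2$.* If $h_j>h_*$, then $h_{j+1}=h_j/2$. The corresponding stages use at most $4/h_*\le C\Sigma$ cells in total.

If $h_j\le h_*$, then (4.2) places $S_{j+1}$ within distance $\sqrt{6\eta_j/\kappa}$ of $t^*$. The number of cells used at stage $j+1$ is at most

$$2+\frac{2\sqrt{6\eta_j/\kappa}}{h_{j+1}}\le C\kappa^{-1/2}\Big(1+\frac{\sqrt{\omega(h_j)}}{h_j}\Big).$$

Hence $n(f)\le C\kappa^{-1/2}(J+\Sigma)$.

After $O(\log L)$ stages we have $h_j\le L^{-2}$. From then on,

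$$h_{j+1}\le L^{1/4}h_j^{5/4}\le h_j^{9/8}.$$

Since $h_J\ge\epsilon$, it follows that $J\le C\log L$. Lemmas 2.3 and 4.1 now bound the average cost by $C(\log L+G(L,\beta))$.

*The case $r=1$.* The polynomials $p_I$ are linear, so a cell that contributes to $S_{j+1}$ has an endpoint in $S_{j+1}$. By (4.2), the number of cells used at stage $j+1$ is at most a constant times the number of points $t\in h_j\mathbb Z\cap[0,1]$ with $f(t)\le f^*+6\eta_j$. By Lemma 4.2, its expectation over regular $f$ is at most $CL^{1/3}$. As $J\le CL$, the average cost is at most $CL^{4/3}$. Theorem 2.1 is proved.

**Remark 4.3.** The display preceding (3.14) in [3] asserts that

$$\int_{B\cap\{n<\nu(\delta)\}}\Delta\,dP_r\ge\delta\,P_r(B\cap\{n<\nu(\delta)\}),\tag{4.4}$$

where $B$ is a ball in $C^r$ with $P_r(B)\ge1/2$, and $\nu(\delta)$ is a constant times a positive power of $\log(1/\delta)$. For $r\ge2$, apply our algorithm with $\gamma=r$ and a fixed finite $\beta\ge\beta_0$ such that $B\subset F_\beta$. Take $\delta=4\epsilon$. The left side of (4.4) is at most $\epsilon$. The average cost is $O(\log L)$, so by Markov's inequality the right side is at least $(2-o(1))\epsilon$. Thus (4.4) fails.

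It also fails with the output rule of [3], which minimizes the untruncated conditional mean $\bar f$ given Hermite information at the nodes. The function $\bar f$ is the piecewise Hermite interpolant, whose error on a used cell $I$ is at most $C|I|^r\operatorname{osc}(f^{(r)},I)$. For large $C_0$ and $f\in F_\beta\cap\Omega$, this is at most $\eta_j$ on the cells of stage $j$. If a minimizer $x$ of $\bar f$ lies in $S_j$, then $f(x)\le f^*+2\eta_j$, and so $x\in S_{j+1}$ by (4.2). By induction, $f(x)\le f^*+2\eta_J$, and the error bound is unchanged.

The argument in [3] bounds the conditional error given the information, but the information does not determine whether $f\in B$. The main theorem of [3] remains true, by the case $\beta=\infty$ of Theorem 2.1.

## 5. Proof of Theorem 2.2

The lower bound is Lemma 3.2. For the upper bound, constants may depend on $\beta$. Put $q=r-1/2$ and $\alpha=\min\{\gamma-2,1\}$. Every $f\in F_\beta$ satisfies

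$$|f''|\le\beta,\qquad|f''(s)-f''(t)|\le\beta|s-t|^\alpha.$$

The algorithm has two phases. The first isolates the minimizer in an interval of convexity, at bounded average cost. The second uses one Hermite evaluation per step.

*First phase.* Run the elimination scheme with $h_j=2^{-j}$ and $\eta_j=C_0\beta h_j^\gamma$. By (4.3), every $f\in F_\beta$ is regular. After stage $j$, return $x_j$ if $2\eta_j\le\epsilon$. Otherwise let $T$ be the convex hull of $S_{j+1}$, which contains $x_j$ and $t^*$. Evaluate $f[x_j]$ and put $\mu=f''(x_j)$. Enter the second phase if $\mu>5\beta|T|^\alpha$. In that case

$$0<\tfrac45\mu\le f''\le\tfrac65\mu\quad\text{on }T.\tag{5.1}$$

Suppose that $\kappa>0$. We have $f''(t^*)\ge2\kappa$, so $\mu\ge2\kappa-\beta|T|^\alpha$. Also $|T|\le C\kappa^{-1/2}h_j^{\gamma/2}$ by (4.2). The test succeeds once $3\beta|T|^\alpha<\kappa$, so the first phase has at most $C(1+\log(1/\kappa))$ stages.

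Stage $j+1$ uses at most $2+C\kappa^{-1/2}h_j^{\gamma/2-1}$ cells. Because $\gamma>2$, the total cost is at most $C\kappa^{-1/2}$, which has finite mean by Lemma 4.1. On entering the second phase, (5.1) gives $\mu\ge\kappa$.

*Second phase.* Keep $T$ and $\mu$ fixed, and start from $x=x_j$. If $f'(x)^2\le\mu\epsilon$, return $x$. By (5.1), the error is then at most $5f'(x)^2/(8\mu)\le\epsilon$. Otherwise put

$$R=T\cap\{x-\lambda f'(x)/\mu:\ 5/6\le\lambda\le5/4\}.$$

Let $\pi$ be the Taylor polynomial of $f'$ at $x$ of degree $r-1$, which is determined by $f[x]$. Let $x^+$ be the first minimizer of $|\pi|$ on $R$. Evaluate $f[x^+]$ and repeat from $x^+$.

Write $d=|x-t^*|$ and $d^+=|x^+-t^*|$. The mean value theorem and (5.1) show that $t^*\in R$ and

$$|R|\le\tfrac5{12}\cdot\tfrac65\,d=d/2.$$

Hence $d^+\le d/2$. The algorithm therefore stops, with error at most $\epsilon$, for every $f\in F_\beta$.

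All points of $R$ are within $3d/2$ of $x$. Taylor's formula and the definition of $V$ give

$$\max_R|f'-\pi|\le CVd^q(1+\log(1/d))^{1/2}.$$

Since $|\pi(x^+)|\le|\pi(t^*)|$ and $f'(t^*)=0$, we also have

$$\tfrac45\mu d^+\le|f'(x^+)|\le2\max_R|f'-\pi|.$$

In terms of $y=\log(1/d)$, $y^+=\log(1/d^+)$ and $\Lambda=\log^+(CV/\kappa)$, these estimates read

$$y^+\ge\max\big\{y+\log2,\ qy-\tfrac12\log(1+y)-\Lambda\big\}.$$

Put $\bar y=\max\{400,4\Lambda^2\}$. After at most $2\bar y$ steps, either the algorithm has stopped or $y\ge\bar y$. Denote the values from then on by $y_0,y_1,\dots$. Using $\log(1+y)\le\sqrt y$, we obtain

$$y_{i+1}\ge qy_i-\sqrt{y_i}\ge qy_i(1-y_i^{-1/2})\ge1.4\,y_i.$$

It follows that $\sum_iy_i^{-1/2}\le\frac1{20}\sum_{i\ge0}1.4^{-i/2}<1/2$, and therefore

$$y_k\ge y_0q^k\prod_{i<k}(1-y_i^{-1/2})\ge q^k.$$

Once $y\ge L$, we have $f'(x)^2\le\frac{36}{25}\mu\beta\epsilon^2\le\mu\epsilon$ for small $\epsilon$, and the algorithm stops. The second phase thus uses at most

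$$\frac{\log L}{\log q}+2\bar y+1$$

evaluations. By (G2) and Lemma 4.1, $E\bar y<\infty$. Integrating with respect to $P_{r,\beta}\le P_r/p$ and adding the cost of the first phase proves Theorem 2.2.
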